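# Distributed strategy-updating rules for nonmonotone aggregative games of multi-integrator systems with coupled constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies aggregative games of multi-integrator agents with local and coupled constraints when the pseudo-gradient need not be monotone. We require it to become strongly monotone once $p$ aggregate quantities are held fixed. The usual hypothesis is the case $p=0$, and every game with compact strategy sets and a Lipschitz pseudo-gradient qualifies for some $p$. A distributed rule is designed that combines an ellipsoidal coordination of Lagrange multipliers with a search for the aggregate. Over switching, unbalanced digraphs, it drives the strategies to a generalized Nash equilibrium from every initial state. For almost every game the convergence is exponential, with the same guaranteed exponent as for $p=0$. The worst-case time to reach residual $\varepsilon$ is of order $\ln^2(1/\varepsilon)$ for $p=1$ and $\varepsilon^{1-p}$ for $p\ge2$. Examples show that both orders are optimal among deterministic gradient-based rules, and that "almost every" cannot be replaced by "every".

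## I. Introduction

Electricity markets, communication networks and teams of mobile robots are often modeled as aggregative games, in which a player feels its opponents through a sum of their contributions. When the players also share resources, the natural operating point is a generalized Nash equilibrium (GNE). The agents must reach it through their own dynamics and by talking to their neighbors.

Cai, Xiao and Wei [1] formulated this problem for multi-integrator agents with convex local sets and coupled equality constraints. Their main theorem asserts global exponential convergence for strongly monotone games on weight-balanced digraphs, subject to several inequalities on the gains. Asymptotic convergence for multi-integrator agents was proved by Bianchi and Grammatico [2] and, with a safety guarantee, by Meng, Li and Pavel [3].

Rates have mostly been studied for static or first-order agents. Linear convergence with coupled constraints is obtained in [4], [5] for full-row-rank constraints without local sets; see also [6]. With local sets and nonlinear shared constraints, the rate $O(1/t)$ is proved in [7]. Prescribed-time convergence is achieved in [8] by means of unbounded gains.

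However, these rates rest on strong monotonicity. Convergence is also known for monotone games [9] and, without coupled constraints, for certain hypomonotone games [10]. Such hypotheses limit how strongly the players may interact, and a Cournot market with a nonlinear price can already fail to be monotone. This raises the question of how much of the theorem in [1] survives without monotonicity.

We answer the question in terms of the number $p$ of aggregate quantities that must be frozen to restore strong monotonicity. Our contributions are the following.

1) For every $p$, we give a distributed rule whose strategies converge to a single GNE. It allows arbitrary closed convex local sets, rank-deficient coupled constraints, mixed integrator orders, any stabilizing gains, and switching unbalanced digraphs.

2) The convergence is exponential for every game when $p=0$, and for almost every game when $p\ge1$. The exponent does not depend on $p$, the local sets, the entries of the constraint matrix, or the initial state. To our knowledge, no exponential guarantee of this kind was available for distributed GNE seeking in nonmonotone games.

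3) For each $p\ge1$, we determine the exact worst-case order of the time needed to reach a given residual. The same rule attains it.

Several ingredients are borrowed. Searching over the value of an aggregate is used in [11], [12], and a related bisection solves rank-one bimatrix games [13]. Bisection guided by degree or parity appears in [14], [15], and Newton acceleration of fixed-point methods in [16]. Shallow-cut ellipsoidal rounding is treated in [17], and dual cutting planes are used for projections in [18]. The genericity argument follows an idea from equilibrium theory [19]. Our lower bound for $p=1$ is inspired by the hidden path of [20], and that for $p\ge2$ is a reduction to [15].

Section II states the problem. Section III builds the rule for strongly monotone games, and Section IV proves the main result. Section V contains the worst-case examples, and Section VI concludes.

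*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the closed unit ball, and $e_j$ is the $j$th unit vector. $P_S$ is the projection onto a closed convex set $S$, and $\operatorname{col}$ stacks vectors.

## II. Problem formulation

### A. Aggregative games

Player $i\in\{1,\dots,N\}$ chooses $y_i\in\Omega_i\subseteq\mathbb R^n$ and pays $J_i(y_i,\sigma(y))$, where $\sigma(y)=\sum_i\varphi_i(y_i)\in\mathbb R^m$. Let $\Omega=\prod_i\Omega_i$ and
$$X=\{y\in\Omega: Ay=d\},\qquad A=[A_1,\dots,A_N],\qquad d=\textstyle\sum_i d_i\in\mathbb R^l,$$
with $l\ge1$. The data $J_i,\Omega_i,\varphi_i,A_i,d_i$ are known only to player $i$, whose dynamics are
$$x_i^{(r_i)}=u_i,\qquad y_i=P_{\Omega_i}(x_i),\qquad r_i\ge1. \tag{1}$$

**Definition 1.** A profile $y^*\in X$ is a GNE if no player $i$ can lower its cost by choosing another $y_i$ with $(y_i,y_{-i}^*)\in X$.

**Assumption 1.** Each $\Omega_i$ is closed and convex, and $X\neq\emptyset$. For fixed $y_{-i}$, the function $y_i\mapsto J_i(y_i,\sigma(y))$ is convex and continuously differentiable.

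The pseudo-gradient $F(y)$ stacks the gradients of these functions.

**Assumption 2.** There are an integer $p\ge0$, a map $\pi(y)=\sum_i\pi_i(y_i)\in\mathbb R^p$, a closed cube $Q_0$ whose interior contains the closure of $\pi(\Omega)$, and a map
$$F(y,\eta)=\operatorname{col}\big(F_i(y_i,\sigma(y),\eta)\big),\qquad y\in\Omega,\ \eta\in Q_0,$$
with $\pi_i$ and $F_i$ known to player $i$, such that $F(y,\pi(y))=F(y)$. The frozen map $F(\cdot,\eta)$ is $\omega$-strongly monotone and $\theta$-Lipschitz, with $0<\omega\le\theta$. Moreover, $F(y,\cdot)$ is $\theta_1$-Lipschitz and $\pi$ is $\theta_2$-Lipschitz.

After an affine change of $\eta$, we take $Q_0=[0,1]^p$. For $\eta\notin Q_0$, put $F(y,\eta)=F(y,P_{Q_0}(\eta))$. Define
$$\kappa=\theta/\omega,\qquad \gamma=\omega/\theta^2,\qquad \Lambda=2(1+\theta_1/\omega)(1+\theta_2).$$

**Remark 1.** Assumption 2 covers the following cases.

(a) For $p=0$, it is exactly Assumption 2 of [1].

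(b) For $\pi=\sigma$, it asks only that each player's marginal cost be strongly monotone in its own strategy at a fixed aggregate. The size of the interaction is unrestricted. For example, Cournot costs $c_i(y_i)-P(\sigma)y_i$ with $\sigma=\sum_iy_i$ give $F_i=c_i'(y_i)-P(\eta)-P'(\eta)y_i$. On compact intervals, any strongly convex $C^2$ costs and any decreasing $C^2$ price satisfy the assumption with $p=1$.

(c) Let $\Omega$ be compact and $F$ be $\theta_0$-Lipschitz. Suppose that, for a matrix $\Pi$ with $p$ rows,
$$(F(y)-F(y'))^T(y-y')\ge\omega\|y-y'\|^2-\|\Pi(y-y')\|^2 .$$
Append $\Pi y$ to $\sigma$, and take $\pi(y)=\Pi y$ and $F(y,\eta)=F(y)+\Pi^T(\Pi y-\eta)$. The choice $\Pi=\sqrt{2\theta_0}\,I$ always works, with $p=Nn$ and $\kappa=3$.

### B. GNE to zeros of a Lipschitz map

A solution of $\mathrm{VI}(X,F)$ is a point $y^*\in X$ with $F(y^*)^T(y-y^*)\ge0$ for all $y\in X$. By Assumption 1 it is a GNE, and this is our only use of the convexity of the costs. As in [1], GNE below means such a variational equilibrium. These points are the zeros in $\Omega$ of the residual
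$$\operatorname{res}(y)=\|y-P_X(y-\gamma F(y))\|.$$

The frozen problem $\mathrm{VI}(X,F(\cdot,\eta))$ has a unique solution $\bar y(\eta)$ [21, Theorem 2.3.3]. Put
$$\bar v(\eta)=\bar y(\eta)-\gamma F(\bar y(\eta),\eta),\qquad h(\eta)=\pi(\bar y(\eta))-\eta .$$

**Lemma 1.** The maps $\bar y,\bar v,h$ are $\Lambda$-Lipschitz. The GNE are exactly the points $\bar y(\eta)$ with $h(\eta)=0$.

**Proof.** Let $y=\bar y(\eta)$ and $y'=\bar y(\eta')$. The two variational inequalities and strong monotonicity give
$$\omega\|y-y'\|^2\le(F(y',\eta')-F(y',\eta))^T(y-y').$$
Thus $\bar y$ is $(\theta_1/\omega)$-Lipschitz, and the other bounds follow because $\gamma\le1/\omega$. A point $y$ solves $\mathrm{VI}(X,F)$ if and only if $y=\bar y(\pi(y))$, which is the second claim. ∎

A Lagrange multiplier of $\bar y(\eta)$ is a vector $\mu$ with
$$\big(F(\bar y(\eta),\eta)+A^T\mu\big)^T(y-\bar y(\eta))\ge0\qquad\forall y\in\Omega. \tag{2}$$

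**Assumption 3.** For some $R>0$, every $\bar y(\eta)$ has a multiplier of norm at most $R$.

For $p=0$, this says only that a multiplier exists, as in [1, Lemma 2]. For any $p$, it follows from Slater's condition that $X$ meets the relative interior of $\Omega$. Indeed, multipliers then exist [22, Corollary 23.8.1] and may be taken in the span $V$ of $A\Omega-d$. Test (2) at fixed points $y$ for which $Ay-d$ runs through a basis of $V$ and its negatives. This bounds the multipliers uniformly on $Q_0$.

**Definition 2.** A GNE $y^*$ is *regular* if $h$ is differentiable at $\pi(y^*)$ with an invertible derivative.

Call an offset $c\in\mathbb R^p$ admissible if the closure of $\pi(\Omega)+c$ lies in the interior of $Q_0$. Such offsets form a neighborhood of $0$. The game with offset $c$ has pseudo-gradient $F(y,\pi(y)+c)$. In Remark 1(b), the offset is a base load added to the aggregator. In Remark 1(c), it adds linear terms to the costs. "Almost every game" refers to this parameter.

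**Lemma 2.** For $p\ge1$ and almost every admissible offset, all GNE are regular.

**Proof.** The offset leaves $\bar y$ unchanged and replaces $h$ by $h+c$. By Rademacher's theorem, the set where $h$ is not differentiable is null, and so is its Lipschitz image. By the area formula [23, Section 3.3], the set where $h'$ exists and is singular also has a null image. Every $c$ with $-c$ outside these two images has the stated property. ∎

**Assumption 4.** The agents communicate at periodic sampling instants. For some integer $T_0$, the union of the communication digraphs over any $T_0$ consecutive instants is strongly connected.

Under Assumption 4, a sum of local vectors can be computed exactly. Each agent forwards the labeled summands it has heard. Every summand reaches a new agent within $T_0$ instants, so all agents know the sum after $(N-1)T_0$ instants. On a fixed digraph, it suffices to pass partial sums along spanning trees.

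A *round* consists of at most one projection and one evaluation of $F_i$ per agent, followed by one such sum. Its duration is denoted by $\tau$. The constants in Assumptions 2–4 are available for design.

## III. GNE seeking for strongly monotone games

This section solves the frozen game, which is the whole problem when $p=0$. The rule has three parts: a tracking law, the coordination of the multiplier, and the strategy update. Section IV will need to pass between nearby frozen games in a time that does not grow with the accuracy, and the design provides this.

Agent $i$ tracks a piecewise constant set-point $w_i(t)\in\Omega_i$ by
$$u_i=-k_{i0}(x_i-w_i)-\sum_{j=1}^{r_i-1}k_{ij}x_i^{(j)}. \tag{3}$$
The polynomials $z^{r_i}+\sum_{j<r_i}k_{ij}z^j$ are arbitrary Hurwitz polynomials. Fix $\lambda_1>0$ such that all their roots have real part less than $-\lambda_1$.

For $y^*\in\Omega$, the error $x_i-y_i^*$ obeys a stable linear equation driven by $w_i-y_i^*$, and $\|y_i-y_i^*\|\le\|x_i-y_i^*\|$. Hence, for $0<\lambda\le\lambda_1$,
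$$w\to y^*\ \Rightarrow\ y\to y^*,\qquad \|w-y^*\|=O(e^{-\lambda t})\ \Rightarrow\ \|y-y^*\|=O(e^{-\lambda t}). \tag{4}$$

To coordinate the multiplier, let $\mathcal M=R\mathbb B\subset\mathbb R^l$. For $v\in\mathbb R^{Nn}$, define
$$L_v(y,\mu)=\tfrac12\|y-v\|^2+\gamma\mu^T(Ay-d),\qquad D_v(\mu)=\min_{y\in\Omega}L_v(y,\mu).$$
The minimizer is $Y_v(\mu)=P_\Omega(v-\gamma A^T\mu)$. The concave function $D_v$ has the supergradient $\xi_v(\mu)=\gamma(AY_v(\mu)-d)$, which takes one round to compute. For the analysis, put
$$T(v)=\arg\min_{y\in\Omega}\big\{\tfrac12\|y-v\|^2+\gamma R\|Ay-d\|\big\},$$
$$G_v(\mu)=\max_{\mathcal M}D_v-D_v(\mu),\qquad S_v(\delta)=\{\mu\in\mathcal M:G_v(\mu)\le\delta\}.$$

The proximal map $T$ is nonexpansive. If $\hat\mu$ maximizes $D_v$ on $\mathcal M$, the minimax theorem shows that $(T(v),\hat\mu)$ is a saddle point of $L_v$ on $\Omega\times\mathcal M$. By Assumption 3, $\bar y(\eta)$ and one of its multipliers form a saddle point for $v=\bar v(\eta)$. Therefore $T(\bar v(\eta))=\bar y(\eta)$. Finally, convexity of $G_v$ gives
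$$S_v(K\delta)-\hat\mu\subseteq K\,(S_v(\delta)-\hat\mu),\qquad K\ge1. \tag{5}$$

**Lemma 3.** For $\mu\in\mathcal M$ and all $v,v'$,
$$\|Y_v(\mu)-T(v)\|^2\le2G_v(\mu),\qquad G_{v'}(\mu)\le2G_v(\mu)+\|v-v'\|^2 .$$

**Proof.** Write $Y=Y_v(\mu)$ and $T=T(v)$. Strong convexity gives
$$L_v(y,\mu)\ge D_v(\mu)+\tfrac12\|y-Y\|^2\qquad\forall y\in\Omega .$$
Taking $y=T$ and using $L_v(T,\mu)\le\max D_v$ proves the first claim.

The difference $\ell(y)=L_{v'}(y,\mu)-L_v(y,\mu)$ does not depend on $\mu$, and it is affine with gradient $v-v'$. Thus
$$\max D_{v'}\le\max D_v+\ell(T),\qquad D_{v'}(\mu)\ge D_v(\mu)+\ell(Y)-\tfrac12\|v-v'\|^2 .$$
Subtract, and use $\ell(T)-\ell(Y)\le\frac12\|T-Y\|^2+\frac12\|v-v'\|^2$ together with the first claim. ∎

The agents keep a common ellipsoid $\mu+B\mathbb B$, with $B$ invertible. Its *test points* are $\mu$ and $\mu\pm Be_j/(4l)$ for $j=1,\dots,l$. We say that it *fits* $(v,\delta)$ if it contains $S_v(\delta)$ and every test point $\nu$ satisfies
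$$\nu\in\mathcal M,\qquad \|B^T\xi_v(\nu)\|\le4l\delta. \tag{6}$$
In that case, $G_v(\nu)\le\xi_v(\nu)^T(\hat\mu-\nu)$ gives
$$G_v(\mu)\le4l\delta,\qquad G_v(\nu)\le5l\delta\quad\text{at all test points}. \tag{7}$$

Let $\Theta=512\,l\kappa^4$ and $\alpha=1/(2l)$. To *refit* the ellipsoid to a new pair $(v',\delta')$, first replace $B$ by $4\Theta B$. Then repeat the following cut while some test point $\nu$ violates (6) for $(v',\delta')$. Let $a$ be the unit vector along $-B^T\nu$ if $\nu\notin\mathcal M$, and along $B^T\xi_{v'}(\nu)$ otherwise. Update
$$\mu^+=\mu+\frac{\alpha(1-\alpha)}{2(1+\alpha)}Ba,\qquad B^+=\sqrt{1+\tfrac54\alpha^2}\;B\,(I+\alpha aa^T)^{-1/2}. \tag{8}$$

**Lemma 4.** Suppose that the ellipsoid fits $(v,\delta)$, that $\delta/2\le\delta'\le2\delta$, and that $\|v'-v\|^2\le\Theta\delta$. Then refitting stops after at most $32l^2\ln(64\Theta^2l^{3/2})$ cuts, and the result fits $(v',\delta')$.

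**Proof.** 1) *Dilation.* Lemma 3 and (5) give
$$S_{v'}(\delta')\subseteq S_v(2\Theta\delta)\subseteq\mu+4\Theta B\mathbb B .$$

2) *Cuts preserve containment.* Let $\mu'=\mu+Bu\in S_{v'}(\delta')$ with $\|u\|\le1$. If $\nu\notin\mathcal M$, then $-\nu^T(\mu'-\nu)\ge0$. Otherwise $\xi_{v'}(\nu)^T(\mu'-\nu)\ge-\delta'$ and $\|B^T\xi_{v'}(\nu)\|>4l\delta'$. Since $\|B^{-1}(\nu-\mu)\|\le1/(4l)$, both cases give $a^Tu\ge-\alpha$. Hence
$$\|u\|^2+\alpha(a^Tu+\alpha)(a^Tu-1)\le1 .$$
Completing the square with $u_0=\frac{\alpha(1-\alpha)}{2(1+\alpha)}a$ gives
$$(u-u_0)^T(I+\alpha aa^T)(u-u_0)\le1+\tfrac54\alpha^2 .$$
Thus $\mu'\in\mu^++B^+\mathbb B$.

3) *Volume.* The squared volume ratio of a cut is
$$(1+\tfrac54\alpha^2)^l/(1+\alpha)\le e^{5\alpha/8-3\alpha/4}.$$
Each cut therefore multiplies the volume by at most $e^{-1/(32l)}$.

Let $V_0$ be the volume before dilation. By (7) and Lemma 3, the original test points lie in $S_{v'}(4\Theta\delta')$. Their convex hull contains the original ellipsoid shrunk by the factor $4l^{3/2}$. By (5),
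$$\operatorname{vol}S_{v'}(\delta')\ge(16\Theta l^{3/2})^{-l}V_0 .$$
The cuts start from volume $(4\Theta)^lV_0$ and never go below this bound, which proves the claim. ∎

A *record* is a tuple $(\eta,s,v,\mu,B)$, with $s>0$, such that $\|v-\bar v(\eta)\|\le s$ and the ellipsoid fits $(v,4s^2/\Theta)$. We call $\eta$ its parameter and $s$ its accuracy. Its outputs are
$$\hat y=Y_v(\mu),\qquad \hat h=\pi(\hat y)-\eta .$$
Agent $i$ stores only its own blocks of $v$ and $\hat y$. The other entries are computed from network sums, so all agents hold the same values.

Let $\rho=1-1/(4\kappa^2)$. The strategy update $\mathrm{Move}(\eta',s')$ acts on a record as follows, where $\bar s=s+s'+\Lambda\|\eta'-\eta\|$ is computed at the start.

- Until $s=\bar s$, replace $s$ by $\min\{s/\rho,\bar s\}$ and refit.
- Replace $\eta$ by $\eta'$.
- Until $s=s'$, replace $(v,s)$ by $(\hat y-\gamma F(\hat y,\eta),\ \max\{\rho s,s'\})$ and refit.

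Initially, $\eta$ is the center of $Q_0$, $v=y(0)$, $\mu=0$ and $B=RI$. The initial accuracy $s_0\ge1$ is the least number for which (6) holds with $\delta=4s_0^2/\Theta$ and
$$s_0\ge2\kappa^2\gamma\sum_i\big(R\|A_i\|+\|F_i(v_i,\sigma(v),\eta)\|\big).$$

**Lemma 5.** The initial tuple is a record, and every record satisfies
$$\|\hat y-\bar y(\eta)\|\le2s,\qquad\|\hat h-h(\eta)\|\le\Lambda s,\qquad\operatorname{res}(\hat y)\le2\Lambda(s+\|\hat h\|). \tag{9}$$
For an absolute constant $c_0>0$, $\mathrm{Move}(\eta',s')$ returns a record with parameter $\eta'$ and accuracy $s'$ in time at most
$$\frac1{\lambda_0}\Big(1+\ln\frac{\bar s}{\min\{s,s'\}}\Big),\qquad \lambda_0=\frac{c_0}{\tau\kappa^2l^3\ln(2l\kappa)}. \tag{10}$$

**Proof.** On $\Omega$, the map $\Phi(y)=y-\gamma F(y,\eta)$ has Lipschitz constant $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$. Hence $\Phi\circ T$ is a contraction with fixed point $\bar v(\eta)$. For $v\in\Omega$, we have $\|T(v)-v\|=\|Y_v(\hat\mu)-v\|\le\gamma R\|A\|$. So the initial $v$ satisfies
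$$\|v-\bar v(\eta)\|\le2\kappa^2\|\Phi(T(v))-v\|\le s_0 .$$
The initial ellipsoid is $\mathcal M$ itself, so it fits.

For any record, (7) and Lemma 3 give $\|\hat y-T(v)\|\le s/(4\kappa^2)$. Therefore
$$\|\hat y-\bar y(\eta)\|\le\big(1+\tfrac1{4\kappa^2}\big)s,\qquad \|\Phi(\hat y)-\bar v(\eta)\|\le\rho s. \tag{11}$$
This yields the first two bounds in (9). Since $\bar y(\eta)=P_X(\bar v(\eta))$, it also yields $\operatorname{res}(\hat y)\le3s+\gamma\theta_1\|\hat h\|$, and hence the third.

The first loop of Move leaves $v$ unchanged, so $\|v-\bar v(\eta')\|\le\bar s$ by Lemma 1. In the last loop, (11) preserves the bound on $\|v-\bar v(\eta)\|$ and shows that $v$ changes by at most $2s$. As $\rho^2>1/2$, Lemma 4 applies to every refit. There are at most $2+8\kappa^2\ln(\bar s/\min\{s,s'\})$ refits, and each takes $O(l^3\ln(2l\kappa))$ rounds. ∎

For $p=0$, the agents repeatedly apply Move with $s'=s/2$. The latest returned record supplies the set-point $w(t)=\hat y$ and the common multiplier $\mu(t)$. From now on, let
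$$\lambda=\min\{\lambda_0/5,\lambda_1\}.$$

**Theorem 1.** Let Assumptions 1–4 hold with $p=0$. From every initial state, $\|y(t)-y^*\|=O(e^{-\lambda t})$, where $y^*$ is the unique GNE. The multiplier $\mu(t)$ is bounded and converges to the set of multipliers of $y^*$.

**Proof.** By (10), each halving of $s$ takes time at most $(1+\ln3)/\lambda_0\le5\ln2/\lambda_0$. The rate follows from (9) and (4).

Also, $\|\mu(t)\|\le R$ and $v\to y^*-\gamma F(y^*)$. Passing to the limit in $\hat y=P_\Omega(v-\gamma A^T\mu)$ shows that every accumulation point of $\mu(t)$ satisfies (2). ∎

**Remark 2.** Theorem 1 of [1] requires $\|\mathbf A\|^2<\underline k(2\omega-\theta^2)-2\overline k$, where $\mathbf A$ is block diagonal with blocks $A_i$ and $0<\underline k\le\overline k$ are the extreme damping gains. Unless $\Omega$ is a point, $\omega\le\theta$, so $2\omega-\theta^2\le1$ and the right side is negative. That condition therefore cannot be met as printed. Theorem 1 above needs no such condition, and our proofs use no result of [1].

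## IV. GNE seeking for nonmonotone games

Let $p\ge1$. By Lemma 1, the agents need a zero of $h$. They run a global search and interrupt it from time to time to try Newton steps.

We use the Brouwer degree $\deg(h,Q)$ of a continuous map that has no zero on the boundary of a cube $Q$ [24, Chapter 1]. It is invariant under homotopies with no boundary zero, and additive over subdivisions whose boundaries contain no zero. A nonzero degree implies a zero in $Q$.

On the faces $\eta_a=0$ and $\eta_a=1$ of $Q_0$, we have $h_a>0$ and $h_a<0$, respectively. Hence $\deg(h,Q_0)=(-1)^p$.

*Global search.* Phase $j=0,1,\dots$ starts from a cube $Q_j$ of side $2^{-j}$. Its *cells of level $j$* are the $p$ sections of $Q_j$ by the coordinate hyperplanes through its center. In general, a cell of level $k$ is a closed $(p-1)$-dimensional cube of side $2^{-k}$. For $p=1$, it is a point labeled by $k$.

A cell of level $k$ is *examined* by computing a record of accuracy $2^{-k}$ at its center. The Move starts from a stored copy of the parent cell's record. For the initial cells of phase $j$, it starts from the first record of phase $j-1$, or from the initial record if $j=0$. The cell is *cleared* if
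$$\|\hat h\|_\infty>2p\Lambda2^{-k}.$$
Otherwise it is *active*, and it is split into $2^{p-1}$ cells of level $k+1$.

Cells are examined level by level, in a fixed order in which children inherit the order of their parents. If some level has no active cell, the phase ends. Then $Q_{j+1}$ is the first of the $2^p$ half-size subcubes of $Q_j$ that has nonzero degree.

The first record of level $k$ produced in the whole search is called *candidate $k$*. Its parameter is denoted by $\eta_k$.

**Lemma 6.** The search is well defined. If it continues indefinitely, it produces every candidate,
$$\|h(\eta_k)\|_\infty\le8p\Lambda2^{-k}, \tag{12}$$
and $\eta_k$ converges to a zero of $h$.

**Proof.** By (9) and Lemma 1, $\|h(\eta)-\hat h\|\le2p\Lambda2^{-k}$ throughout a cell of level $k$. So on a cleared cell, some coordinate of $h$ has a known strict sign. On an active cell,
$$\|h(\eta)\|_\infty\le4p\Lambda2^{-k}. \tag{13}$$

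When phase $j$ ends, the boundary of each subcube is covered by cleared cells and faces of $Q_0$. Any two continuous maps with the recorded signs are joined by a linear homotopy with no zero on that boundary. Thus the signs determine the degree; an algorithm for computing it is given in [25]. By additivity, some subcube has nonzero degree. In particular, every $Q_j$ contains a zero of $h$.

There are finitely many cells of each level, so all candidates occur. The point $\eta_k$ is either the center of $Q_k$ or a point of an active cell of level $k-1$. Both cases give (12).

If all phases end, the nested cubes $Q_j$ force $\eta_k$ to converge. Suppose instead that one phase never ends. For large $k$, candidate $k$ comes from the first cell of level $k$ in this phase. For a fixed level $k_0$, the ancestor of that cell can only move forward in the order as $k$ increases, so it is eventually constant. Hence $(\eta_k)$ is a Cauchy sequence. In both cases, (12) shows that the limit is a zero. ∎

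*Newton trials.* The first trial starts at candidate $k=1$. During a trial, the search is suspended and the agents proceed as follows.

1) Starting each time from candidate $k$, compute records of accuracy $4^{-k}$ at $\eta_k$ and at $\eta_k+2^{-k}e_a$ for $a=1,\dots,p$. Let $H$ be the matrix of forward difference quotients of their outputs $\hat h$. Put $\Delta_0=2^{-k/2}$. Abandon the trial if $H$ is singular or $\|H^{-1}\|>2^k$.

2) Put $\beta=[4\Lambda(1+\|H^{-1}\|)]^{-1}$, $\Delta_q=\beta^q\Delta_0$ and $\zeta_0=\eta_k$.

3) At step $q=0,1,\dots$, compute a record of accuracy $\beta^2\Delta_q$ at $\zeta_q$, with output $\hat h_q$. Start from the preceding step, or from candidate $k$ if $q=0$. If $\|H^{-1}\hat h_q\|\le2\Delta_q$, *accept* the record and put $\zeta_{q+1}=\zeta_q-H^{-1}\hat h_q$. Otherwise abandon the trial.

If a trial is abandoned at step $q$, with $q=0$ for abandonment in 1), the search resumes. The next trial starts at candidate
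$$k'=\lceil4\log_2(1/\Delta_q)\rceil\ge2k. \tag{14}$$

*Set-point.* The *score* of a record is $s+\|\hat h\|$. Among all candidates and accepted records obtained so far, the earliest one of least score supplies $w(t)=\hat y$ and $\mu(t)$. Before candidate $0$, we use $w=y(0)$ and $\mu=0$. The control input is again (3).

**Theorem 2.** Let Assumptions 1–4 hold with $p\ge1$. From every initial state, the agents (1) under the above rule have the following properties.

1) The strategies $y(t)$ converge to a GNE $y^*$. The multiplier $\mu(t)$ is bounded and converges to the set of multipliers of $y^*$.

2) If $y^*$ is regular, then $\|y(t)-y^*\|=O(e^{-\lambda t})$, with $\lambda$ as in Theorem 1. In particular, for almost every admissible offset, this rate holds from every initial state.

3) For $0<\varepsilon\le1/2$, we have $\operatorname{res}(w(t))\le\varepsilon$ for all $t\ge t_\varepsilon$, where
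$$t_\varepsilon\le\begin{cases}C\ln^2(1/\varepsilon),&p=1,\\ C\varepsilon^{1-p},&p\ge2.\end{cases}$$

4) If the offset is random and admissible, with density at most $M$, then $t_\varepsilon$ can be chosen so that $\mathbb E\,t_\varepsilon\le C(1+M)\ln(1/\varepsilon)$.

The constant $C$ depends only on $p,\Lambda,\lambda_0$ and $s_0$.

**Proof.** 1) *Scores and durations.* By (9) and (12), candidate $k$ has score $O(2^{-k})$. By (9) and Lemma 1, every column of $H$ has norm at most $3\Lambda$. So a record accepted at step $q$ has score $O(\Delta_q)$. The constants here depend only on $p$ and $\Lambda$.

The Move from step $q$ to step $q+1$ has
$$\bar s\le(2\beta^2+2\Lambda)\Delta_q\le\Delta_q/\beta,\qquad s'=\beta^3\Delta_q .$$
Since $\beta\le1/8$, (10) bounds its duration by
$$5\ln(1/\beta)/\lambda_0. \tag{15}$$
The construction of $H$ and step $0$ take time $O(k)$, because $\ln(1/\beta)=O(k)$. Thus a trial, up to and including step $q$, lasts
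$$O\big(k+q\ln(1/\beta)\big)=O\big(\ln(1/\Delta_q)\big). \tag{16}$$

2) *A trial that never ends.* In this case $\|\zeta_{q+1}-\zeta_q\|\le2\Delta_q$. Hence $\zeta_q$ has a limit $\eta^*$, with $\|\zeta_q-\eta^*\|\le3\Delta_q$. The scores tend to zero, so $h(\eta^*)=0$ by (9), and $y^*=\bar y(\eta^*)$ is a GNE.

Scores are positive. So for large $q$, the record in use after step $q$ comes from a step $q'$ of this trial. Its score is at least $\beta^2\Delta_{q'}$ and at most $O(\Delta_q)$. Since $\beta$ is fixed,
$$\|w-y^*\|\le(2+3\Lambda)\Delta_{q'}=O(\Delta_q).$$
Together with (15), this gives $\|w(t)-y^*\|=O(e^{-\lambda_0t/5})$.

3) *All trials end.* By Lemma 6, $\eta_k$ tends to a zero $\eta^*$ of $h$. A record accepted in the trial at candidate $k$ has parameter within $3\cdot2^{-k/2}$ of $\eta_k$, and accuracy at most $2^{-k/2}$. The record in use is replaced infinitely often, because the scores of the candidates tend to zero. Hence $w(t)\to\bar y(\eta^*)$.

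In both cases, the record in use has $\eta\to\eta^*$ and $s\to0$. Statement 1) follows from (4) and the multiplier argument in Theorem 1.

4) *Regular limits.* Suppose that all trials end and that $h'(\eta^*)$ exists and is invertible. We have
$$h(\eta)=h'(\eta^*)(\eta-\eta^*)+o(\|\eta-\eta^*\|).$$
With (12), this gives $\|\eta_k-\eta^*\|=O(2^{-k})$. The same expansion and (9) then give $H\to h'(\eta^*)$ along the trials. In particular, $\beta$ tends to a positive limit.

Every sufficiently late trial therefore passes the test on $H$, has $\|\zeta_0-\eta^*\|\le\Delta_0$, and satisfies
$$\|\zeta-H^{-1}h(\zeta)-\eta^*\|\le\tfrac\beta2\|\zeta-\eta^*\|\qquad\text{whenever }\|\zeta-\eta^*\|\le\Delta_0 .$$
Assume that $\|\zeta_q-\eta^*\|\le\Delta_q$. By (9),
$$\|H^{-1}(\hat h_q-h(\zeta_q))\|\le\|H^{-1}\|\Lambda\beta^2\Delta_q\le\beta\Delta_q/4 .$$
It follows that $\|\zeta_q-H^{-1}\hat h_q-\eta^*\|\le\Delta_{q+1}$ and $\|H^{-1}\hat h_q\|\le2\Delta_q$. By induction, every step is accepted, which is a contradiction.

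So if $y^*$ is regular, some trial never ends. Step 2), (4) and Lemma 2 now prove statement 2).

5) *Worst-case time.* Fix an integer $J\ge1$. Consider the first moment at which either candidate $J$ is produced or a step with $\Delta_q\le2^{-J}$ is accepted. From then on, the least score is $O(2^{-J})$, and so is $\operatorname{res}(w)$ by (9). We bound the time until that moment.

Every trial started before it has $k<J$. If the last such trial has reached step $q$, then $q=0$ or $\Delta_{q-1}>2^{-J}$. By (16) and $\ln(1/\beta)=O(k)$, it has used time $O(J)$. By (14) and (16), each earlier trial lasts $O(k')$, where $k'<J$ is the level of its successor. These levels at least double. Thus all trials together use time $O(J)$.

The initialization and the cells of level $0$ take time $O(1+\ln s_0)$. Any other cell, of level $k$, uses a Move with $s'=2^{-k}$ and $\bar s\le(3+\Lambda\sqrt p)2^{-k}$. By (10), it takes time $O(1)$. The number of cells of level at most $J$ is at most
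$$\sum_{j=0}^J\sum_{k=j}^Jp\,2^{(p-1)(k-j)}\le\begin{cases}(J+1)^2,&p=1,\\4p\,2^{(p-1)J},&p\ge2.\end{cases}$$
Taking $J=\log_2(1/\varepsilon)+O(1)$ proves statement 3).

6) *Expected time.* The center of a cell of level $k$ is one of at most $2^{(k+1)p}$ points of the grid $2^{-k-1}\mathbb Z^p$ interior to $Q_0$. For a cell of phase $j$, the coordinate normal to the cell is an odd multiple of $2^{-j-1}$, which determines $j$. So each grid point is the center of at most $p$ cells of level $k$ in the whole search.

Let $h$ denote the map without offset. By (13), a cell centered at $\eta$ can be active only if $\|h(\eta)+c\|_\infty\le4p\Lambda2^{-k}$. This event has probability at most $M(8p\Lambda2^{-k})^p$. Summing the indicators of these events bounds the number of active cells of level $k$ by a random variable of mean at most $pM(16p\Lambda)^p$.

Apart from at most $p$ initial cells per level, every examined cell is one of the $2^{p-1}$ children of an active cell. The cell count in step 5) can thus be replaced by one of mean $O((1+M)J)$. This proves statement 4). ∎

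**Remark 3.** By Remark 1(c), Theorem 2 applies to every game that satisfies Assumption 1 and Slater's condition and has compact strategy sets and a Lipschitz pseudo-gradient. Convergence is then exponential for almost every choice of linear terms in the costs, with no monotonicity hypothesis at all. In contrast, the exponential rates in [1], [4], [5] require strong monotonicity. The aggregative structure is what allows $p$ to remain small as $N$ grows.

**Remark 4.** Unlike the rule of [1], ours is a sampled-data rule that needs the bound $R$ and stores the cells of the search. Theorems 1 and 2 assert exponential convergence, not Lyapunov stability, and the prefactor depends on the game and the initial state. The multiplier is shown to converge to a point only when it is unique. Statements 3) and 4) concern the set-point, since the physical output needs time to travel when the set-point jumps. The constant $C$ obtained here grows rapidly with $p$.

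## V. Worst-case examples

A *gradient-based rule* is any deterministic procedure, possibly centralized, that learns about the costs only by evaluating $F(y,\eta)$. Let $w^K\in\Omega$ be its proposal after $K$ evaluations. Our rule is of this type and makes at most one evaluation per round.

**Theorem 3.** For each $p\ge1$, there is a family of games satisfying Assumptions 1–3 with common constants for which the following hold for every gradient-based rule.

1) Let $p=1$, and let $\epsilon_K\to0$ be any positive sequence. Some game in the family has a unique GNE $y^*$ and $\limsup_K\|w^K-y^*\|/\epsilon_K=\infty$.

2) For $p=1$, guaranteeing $\operatorname{res}(w^K)\le\varepsilon$ on the family requires $K\ge c_1\ln^2(1/\varepsilon)$.

3) For $p\ge2$, it requires $K\ge c_p\varepsilon^{1-p}$.

Here $c_p>0$ depends only on $p$, and $\varepsilon$ is sufficiently small.

All the examples have $\sigma(y)=y$, $A=0$ and $d=0$. Thus Assumption 3 is trivial and every GNE is variational.

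### A. One frozen quantity

Let $\psi(x)=\min\{1,\max\{0,2-|x|\}\}$, $0<\delta_0\le1$ and $\delta_k=8^{-k}\delta_0$. Take $(2/\delta_0)$-Lipschitz functions $a_k,\chi_k:\mathbb R\to[-1,1]$ with $\chi_k(0)\le0\le\chi_k(1)$. Define
$$U_k(\eta)=\sum_{j=1}^k\delta_ja_j(\eta),\qquad U=\lim_kU_k,\qquad\psi_k(u,\eta)=\psi\Big(\frac{u-U_{k-1}(\eta)}{2\delta_k}\Big),$$
$$f(u,\eta)=u-\sum_{k\ge1}\delta_ka_k(\eta)\psi_k(u,\eta),\qquad g(u,\eta)=\sum_{k\ge1}\delta_k\chi_k(\eta)\psi_k(u,\eta).$$

On the support of $\psi_{k+1}$, we have $|u-U_{k-1}|\le\frac32\delta_k$, so $\psi_k=1$ nearby. Thus, in any partial sum, at most one $\psi_k$ is nonconstant near a given point. Each $U_k$ is $\frac27$-Lipschitz. It follows that both series are $\frac12$-Lipschitz in each variable.

At $u=U(\eta)$, all $\psi_k$ equal $1$ and $f$ vanishes. Therefore
$$2|f(u,\eta)|\ge|u-U(\eta)|. \tag{17}$$

Consider three players with $\Omega_i=\mathbb R$, $\pi(y)=P_{[0,1]}(y_3)$ and
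$$F(y,\eta)=\operatorname{col}\big(2f(y_1,\eta),\ y_2-\eta+g(y_1,\eta),\ y_3-y_2\big).$$
The $i$th component of $F(y,\pi(y))$ is continuous and increasing in $y_i$. Integrating it gives a cost that satisfies Assumption 1. Assumption 2 holds on the cube $[-1,2]$ with $\omega=1/4$, $\theta=4$, $\theta_1=3$ and $\theta_2=1$. Hence $\operatorname{res}(y)=\|F(y)\|/64$. The signs of $\chi_k(0)$ and $\chi_k(1)$ give
$$|F_2(y)+F_3(y)|=|y_3-\pi(y)+g(y_1,\pi(y))|\ge|g(y_1,\pi(y))|. \tag{18}$$

An adversary will choose $a_k$ and $\chi_k$ during the run. Given an evaluation point $(u,\eta)$ and the values $a_1(\eta),\dots,a_{k-1}(\eta)$, one of the choices $a_k(\eta)=\pm1$ ensures
$$|u-U_k(\eta)|\ge\delta_k. \tag{19}$$
Then $\psi_j(u,\eta)=0$ for all $j>k$. So the answer depends only on $a_j(\eta)$ and $\chi_j(\eta)$ with $j\le k$.

**Proof of statement 1).** Take $\delta_0=1$. Let $a_k$ be the constant $\pm1$ that ensures (19) at the $k$th evaluation. Choose $K_1<K_2<\cdots$ with $\epsilon_{K_j}\le4^{-j}$, and let $I_0=[0,1]$.

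After evaluation $K_j$, let $I_j$ be the closed outer third of $I_{j-1}$ that is farther from $w_3^{K_j}$. Put $\chi_{K_j+1}=P_{[0,1]}-P_{I_j}$, and let all other $\chi_k$ vanish. These choices do not alter earlier answers.

Let $\eta^*$ be the point common to all $I_j$. On $[0,1]$, $g(U,\eta)$ has the sign of $\eta-\eta^*$. So the unique GNE is $y^*=(U,\eta^*,\eta^*)$. By construction, $\|w^{K_j}-y^*\|\ge3^{-j}/2$, which proves the claim. ∎

**Proof of statement 2).** Fix an integer $b\ge16$, let $\delta_0=2^{-b}$, and suppose that $K\le b^2/2$. Put $\chi_k=0$ for $k\ne b$. The functions $a_k$ and $\chi_b$ take values $\pm1$ at the nodes $j\delta_0$, $0\le j\le2^b$. They are affine between consecutive nodes and constant beyond the end nodes. Each evaluation is assigned two consecutive nodes $j,j+1$ that enclose $P_{[0,1]}(\eta)$. We call $j$ its position.

Each node has a counter, initially $0$, which says how many of $a_1,a_2,\dots$ are fixed there. The *depth* $k$ of an evaluation is one plus the larger counter of its two nodes. At both nodes, the adversary fixes any missing values among $a_1,\dots,a_{k-1}$ arbitrarily. It gives $a_k$ the common value that ensures (19), and sets both counters to $k$.

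An evaluation of depth less than $b$ reveals nothing about $\chi_b$. An evaluation of depth $k\ge2$ shares a node with an earlier one of depth $k-1$. Hence an evaluation of depth at least $b$ ends a chain of $b$ evaluations whose positions are within $b-1$ of its own.

The adversary also keeps an interval $I$ of nodes at which $\chi_b$ is undecided. It has $\chi_b=-1$ to the left of $I$ and $\chi_b=1$ to the right. Initially $I$ consists of all interior nodes. Suppose that an evaluation of depth at least $b$ and position $j$ has a node in $I$. Before answering, the adversary deletes from $I$ all indices within $3b$ of $j$ and keeps the longer remaining piece.

The positions that cause deletions are at least $3b$ apart, so their chains are disjoint. There are therefore at most $K/b\le b/2$ deletions. Make one more deletion at the position of $\pi(w^K)$. Each deletion leaves at least half of the quantity $|I|+6b+1$, so finally
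$$|I|\ge2^{b/2-1}-6b-1>0 .$$
The two nodes enclosing $\eta=\pi(w^K)$ thus lie on the same side of $I$, and $|\chi_b(\eta)|=1$. Fix all remaining values arbitrarily.

If $|w_1^K-U(\eta)|\ge\delta_b/2$, then $\|F(w^K)\|\ge\delta_b/2$ by (17). Otherwise $|w_1^K-U_{b-1}(\eta)|\le(\frac12+\frac87)\delta_b$, so $|g(w_1^K,\eta)|=\delta_b$, and (18) gives the same bound. Hence $\operatorname{res}(w^K)\ge16^{-b}/128$. Taking the largest $b$ for which this exceeds $\varepsilon$ proves the claim. ∎

### B. Several frozen quantities

We use the following theorem of Chen and Deng [15], which sharpens [26]. For fixed $p\ge2$, there are $L,c'>0$ with this property. For all small $\varepsilon$, any deterministic algorithm that finds $z$ with $\|f(z)-z\|_\infty\le\varepsilon$ for every $L$-Lipschitz map $f:[0,1]^p\to[0,1]^p$ needs at least $c'\varepsilon^{1-p}$ evaluations of $f$ in the worst case.

**Proof of statement 3).** For such an $f$, take $\Omega_1=\Omega_2=[0,1]^p$ and
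$$J_1=\tfrac12\|y_1-f(y_2)\|^2,\qquad J_2=\tfrac12\|y_2-y_1\|^2 .$$
Let $\pi(y)=y_2$ and $F(y,\eta)=\operatorname{col}(y_1-f(P_{[0,1]^p}(\eta)),\,y_2-y_1)$. Assumption 2 holds on $[-1,2]^p$ with $\omega=1/2$ and $\theta=2$, so $\gamma=1/8$. Since $y-\gamma F(y)\in\Omega$,
$$\operatorname{res}(y)=\|F(y)\|/8\ge\|y_2-f(y_2)\|/16 .$$
One evaluation of $F$ uses one evaluation of $f$, so the cited theorem gives the claim. ∎

## VI. Conclusions

We have designed a distributed rule that steers multi-integrator agents to a GNE of a constrained aggregative game without assuming that the game is monotone. For almost every game, it keeps the exponent guaranteed in the strongly monotone case. For each $p\ge1$, its worst-case time has the optimal order in the accuracy. The dependence of the exponent on $l$ and $\kappa$ has not been optimized. Rules with bounded memory, and rules that find the quantities to be frozen on their own, remain to be studied.
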